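# The Least Leakage of Blind Stream Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data smashing compares streams without learning their models, and to do so it must turn one observed stream into several independent ones. Chattopadhyay and Lipson do this by erasing symbols at random. We determine how close to independence any such procedure can come. Call a copier *blind* if its erasure pattern, however correlated, is drawn independently of the data. Let the alphabet have $k$ symbols, let $\gamma\le 1/k$, and put $\epsilon=k\gamma^2$. On flat white noise, two independent runs of any blind copier keeping a fraction $\gamma$ of its input share at least $\exp(-C/(\epsilon\ln(1/\epsilon)))$ nats per input symbol. For small $\epsilon$, we construct one copier that meets this bound, up to the constant in the exponent, on every memoryless source. At the density $1/k$ used in data smashing, the optimum on white noise is thus $\exp(-\Theta(k/\ln k))$ as $k\to\infty$, while the original procedure leaks at least $ck^{-9}$. For each aperiodic probabilistic automaton, a variant of the construction gives an upper bound with the same dependence on small $\gamma$ and source-dependent constants.

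## I. Motivation & Contribution

Two people are handed the same stream. Without conferring, each throws most of it away and closes up the gaps. Can they be left with streams that have nothing in common?

Data smashing [1] is built on a positive answer. Its *independent stream copy* keeps a symbol when it matches a fresh uniform symbol, and both stream inversion and the self-annihilation test use this operation. Section IX-A of [1] asserts that two runs on one input are independent in the limit of infinite length, because random erasure destroys their synchronization.

The runs do drift apart, but they retain some of the same symbols, and an observer can search for the alignment. One could try to defeat the search with a less predictable erasure pattern. We show that this helps a great deal and never succeeds completely. The shared information per symbol can be reduced from polynomially small to almost exponentially small in the alphabet size, and no further.

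Sections II and III describe the results and the ideas behind them. Section IV constructs an unpredictable clock, and Section V turns it into a copier. Section VI proves the lower bound for all blind copiers. Section VII compares with the original procedure, and Section VIII concludes.

## II. Blind Copiers

**Notation.** The alphabet $\Sigma$ has $k\ge2$ symbols. Flat white noise (FWN) is the i.i.d. uniform process on $\Sigma$. As in [1], a probabilistic finite state automaton (PFSA) is strongly connected, and we start it from its stationary distribution. For a stream $X$ and a set of positions $A$, the string $X_A$ lists the symbols at those positions in order, without reporting the positions. Information is measured in nats. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Definition 1 (Blind Copier).** A blind copier of length $n$ is a probability distribution on subsets $A\subseteq\{1,\dots,n\}$. Its *density* is $\mathbf E|A|/n$. Its *leakage* on a source $X$ is
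$$\mathcal L=\frac1n I(X_A;X_B),$$
where $A$ and $B$ are drawn from the copier independently of each other and of $X$.

The copier of [1] is blind: whatever the input, it keeps each position independently with probability $1/k$. On a memoryless source, every blind copier outputs an exact sample of that source, so only the dependence between copies is at issue.

Write
$$\epsilon=k\gamma^2,\qquad \Lambda=\frac1{\epsilon\ln(1/\epsilon)}.$$
Our main result combines Propositions 2 and 4. For $\gamma\le1/k$ and $\epsilon$ below an absolute constant, the infimum of the leakage on FWN, over blind copiers of all lengths and density at least $\gamma$, satisfies
$$\boxed{\,e^{-C\Lambda}\le\inf\mathcal L\le e^{-c\Lambda}\,}\tag{1}$$
The lower bound does not require $\epsilon$ to be small. The upper bound is attained by the procedure in Table I.

**Table I. One frame of the copier.** The parameters are integers $g,h,J$, with $L=2^J$ and $w=3gh$. A frame has $7wL$ input symbols.

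| Step | Procedure |
|---|---|
| 1 | Draw the clock $V_1,\dots,V_L$ of Definition 3. |
| 2 | Set $b_i=\lfloor w(5i+V_i)\rfloor$ for $1\le i\le L$. |
| 3 | For each $i$ and $1\le m\le h$, keep position $b_i+3g(m-1)+U_{i,m}$, where the $U_{i,m}$ are independent and uniform on $\{1,\dots,g\}$. |
| 4 | Erase the rest of the frame, and repeat with fresh randomness. |

## III. Key Insight: Hiding the Alignment

This section gives intuition only. Think of a copier as a clock whose speed fluctuates on each of $J$ dyadic time scales. The speed must stay in a bounded range, so its extreme value can move by only about $1/J$ per scale. Where the speed is near that extreme, the speed $s$ scales further down is known to within about $s/J$.

An observer who knows the slope of the alignment that precisely collects evidence of order $\epsilon J/s$ from that scale. The total is $\epsilon J\ln J$. The alignment can therefore stay hidden for $2^J$ symbols when $J$ is of order $\Lambda$, but not for longer.

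Our clock takes its speed from the height of a branching random walk on a sphere. After $s$ steps this height has density $O(J/s)$, wherever the walk starts. The lower bound finds regions of nearly extreme speed in an arbitrary erasure pattern and detects them with a polynomial in the two copies.

### A. Contrast with the State of the Art

The work we know of fixes the erasure pattern to be i.i.d. Asoodeh, Huang and Chattopadhyay [2] describe the law of one such copy of a PFSA. Jeong and Pernice [3] prove that a uniform binary input and one copy share information at a positive rate for every deletion probability below one; see also [4] for the high-deletion regime. We consider two copies and optimize over all erasure patterns. We know of no earlier bound for that problem.

The closest methods concern hidden paths. Unpredictable paths were introduced by Benjamini, Pemantle and Peres [5]. The additive multiscale term of our clock is adapted from Häggström and Mossel [6], whose predictability bound Hoffman [7] showed to be optimal. That optimality concerns conditioning on the whole past. We gain by bounding joint densities at finitely many times instead.

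Arias-Castro, Candès, Helgason and Zeitouni [8] combined unpredictable paths with a second-moment bound to study detection in a Gaussian field. Chatterjee and Zeitouni [9] used polynomial tests for that problem, and sums over long chains of sites appear in Berger and Lacoin's work on directed polymers [10]. We borrow these ideas. Our choice of scale refines the martingale argument behind the local repetition lemma of [11].

Our setting adds two difficulties. The observations are two strings, rather than an independent variable at each site of a plane. Also, the signal lies only on $A\cap B$, which may be very unevenly distributed.

### B. Limitations & Assumptions

The runs must be blind and uncoordinated. Coordinated runs could simply divide a memoryless stream between them, and data-dependent erasure is outside our results.

The lower bound is proved for FWN. It limits any guarantee over a class of sources containing FWN, but we do not claim it for every individual source. The upper bounds concern two copies. For a source with memory, a copy generally has a different law from its input, as in [1].

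The constants are poor and the frames are exponentially long, so the construction is asymptotic. Finally, leakage measures dependence between entire streams. It does not by itself determine the accuracy of the experiments in [1].

## IV. An Unpredictable Clock

Let $J$ be sufficiently large and $L=2^J$. A *block of level $a$*, for $0\le a\le J$, is an integer interval $(m2^a,(m+1)2^a]$. A *shifted block* is a translate of a block by $o=\sum_{0\le2t<J}4^t$.

For $2\le a\le J$, the residue of $o$ modulo $2^a$ lies between $2^a/4$ and $3\cdot2^a/4$. Hence every interval of length at most $2^a/4$ lies in a block or a shifted block of level $a$. This is the familiar one-third trick.

**Definition 2 (Spherical Cascade).** Fix a unit vector $e\in\mathbb R^3$. Let $T$ be a rotation through $\theta=J^{-1/2}$ about an axis perpendicular to $e$. Give each block $D$ of positive level an independent uniform rotation $R_D$ about $e$. Put $O_D=\mathrm{Id}$ at level $J$, and for the two halves $D^\pm$ of $D$ put
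$$O_{D^\pm}=O_DR_DT^{\pm1}.$$
The cascade is $u_i=\langle e,O_{\{i\}}e\rangle$.

**Definition 3 (Clock).** Let $u$ be a cascade, and let $u'$ be an independent cascade on the shifted blocks. Give each unshifted block an independent variable $\xi_D$, uniform on $[-1,1]$. Set
$$v_i=\frac13\Big(u_i+u_i'+\frac1{J+1}\sum_{D\ni i}\xi_D\Big)\in[-1,1],\qquad V_i=v_1+\dots+v_i.$$

We first measure how much randomness a tower of nested blocks contributes.

**Lemma 1 (Towers).** Let $D_1\supset\dots\supset D_s$ be blocks of consecutive positive levels, with $s\ge7$. Let $F\subseteq D_s$ be an interval of length $\ell\ge|D_s|/8$. Fix all rotations other than $R_{D_1},\dots,R_{D_s}$ arbitrarily. Then $\sum_{i\in F}u_i$ has density at most $CJ/(s\ell)$.

*Proof.* We can write
$$\sum_{i\in F}O_{\{i\}}e=O_{D_1}Mz,\qquad M=R_{D_1}T^{\pm1}R_{D_2}\cdots T^{\pm1}R_{D_s},$$
where $O_{D_1}$, the signs and the vector $z$ are fixed.

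We first show that $|z|\ge\ell/4$. Since $Te+T^{-1}e=2\cos\theta\,e$, every block $D$ of level $a$ satisfies
$$\sum_{i\in D}O_{\{i\}}e=|D|\cos^a\theta\;O_De,\qquad \cos^a\theta\ge\tfrac12.$$
Partition $F$ into blocks, at most two per level. If $D$ is $t$ levels below $D_s$, the angle between $O_De$ and $O_{D_s}e$ is at most $t\theta$. Projecting on $O_{D_s}e$ gives
$$|z|\ge\frac\ell2-\theta^2|D_s|\sum_{t\ge0}t^22^{-t}\ge\frac\ell2-\frac{48\ell}J\ge\frac\ell4.$$

Next let $\hat z=z/|z|$, and let $P_l$ be the Legendre polynomial. Averaging a spherical harmonic $f$ of degree $l$ over rotations about $e$ gives $f(e)P_l(\langle\cdot,e\rangle)$. Applying this $s$ times,
$$\mathbf Ef(M\hat z)=f(e)P_l(\cos\theta)^{s-1}P_l(\langle\hat z,e\rangle).$$
So the density of $M\hat z$ with respect to normalized area is at most
$$\sum_{l\ge0}(2l+1)|P_l(\cos\theta)|^{s-1}.\tag{2}$$

Put $x=l(l+1)\sin^2(\theta/2)$. If $x\le1$, consider the expansion
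$$P_l(\cos\theta)=\sum_m(-1)^m\binom lm\binom{l+m}m\sin^{2m}(\theta/2).$$
Its successive terms have ratio at most $x/(m+1)^2$ in absolute value. Hence $0\le P_l\le1-x+x^2/4\le e^{-3x/4}$. These $l$ contribute at most $C(1+J/s)\le CJ/s$ to (2).

If $x>1$, then $l\sin\theta\ge1$. Bernstein's inequality [12, Theorem 7.3.3] states that $|P_l(\cos\theta)|\le(2/(\pi l\sin\theta))^{1/2}$. These $l$ therefore contribute at most
$$(2/\pi)^{(s-1)/2}\sum_{l\ge1/\sin\theta}3l\,(l\sin\theta)^{-3}\le CJ/s.$$

Finally, normalized area projects to the uniform law on $[-1,1]$ along every axis. Thus $\langle e,O_{D_1}Mz\rangle$ has density at most $CJ/(s|z|)$. ∎

**Proposition 1 (Unpredictability).** For $\mathbf i=(i_1<\dots<i_r)$ in $\{1,\dots,L\}$, let $\Phi(\mathbf i)$ be the essential supremum of the joint density of $V_{i_1},\dots,V_{i_r}$. For every $r\ge1$,
$$\sum_{\mathbf i}\Phi(\mathbf i)\le(CJ\ln J)^r.$$

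*Proof.* Put $i_0=0$, and call $F_m=(i_{m-1},i_m]$ a *gap*, of length $\ell_m$. It suffices to bound the joint density of the sums of $v$ over the gaps.

*(1) Fine resolution.* Each $F_m$ contains a block $D$ with $|D|\ge\ell_m/4$. The variable $\xi_D$ affects no other gap. It adds to $3\sum_{F_m}v_i$ a uniform variable whose half-width lies between $\ell_m/(8J)$ and $\ell_m/J$. Condition on all the remaining $\xi$ variables, and write $U(F)=\sum_{i\in F}(u_i+u_i')$. Then
$$\Phi(\mathbf i)\le\prod_m\frac{CJ}{\ell_m}\cdot\sup_y\Pr\big(|U(F_m)-y_m|\le\ell_m/J\text{ for all }m\big).\tag{3}$$

*(2) Assigning towers.* Rank the gaps by decreasing length, breaking ties by position. For a gap of length $\ell$, consider the nearest higher-ranked gap on each side, where one exists. Let $\ell^*$ be the smaller of their lengths, or $L$ if neither exists. Put $\Delta=\log_2(\ell^*/\ell)$, and call the gap *isolated* if $\Delta\ge4\log_2J$.

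An isolated gap lies in a block or shifted block of level $\lceil\log_2(4\ell)\rceil$. Its tower consists of that block and its successive ancestors, $s=\lfloor\Delta/2\rfloor$ blocks in all. Each has length at most $4\ell^*2^{-\Delta/2}\le\ell^*/J$.

Such a block cannot cover either of the nearest higher-ranked gaps, so these are the only higher-ranked gaps it can meet. If it meets one, say $F$, it does so within $|F|/J$ of an end of $F$. In particular, no block belongs to two towers.

*(3) Coarse resolution.* Fix all rotations outside the towers. Let $U^\circ(F)$ be the value of $U(F)$ when the rotations in all lower-ranked towers are replaced by the identity. At most $2|F|/J$ summands change, so $|U(F)-U^\circ(F)|\le8|F|/J$.

Reveal the towers from highest rank to lowest. For an isolated gap $F_m$, Lemma 1 gives
$$\Pr\big(|U^\circ(F_m)-y_m|\le9\ell_m/J\ \big|\ \text{higher-ranked towers}\big)\le C/\Delta_m,$$
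and this event does not depend on lower-ranked towers. Hence (3) yields
$$\Phi(\mathbf i)\le\prod_m\frac{CJ\,\phi(\Delta_m)}{\ell_m},\qquad
\phi(\Delta)=\begin{cases}1,&\Delta<4\log_2J,\\1/\Delta,&\text{otherwise.}\end{cases}$$

*(4) Summation.* Form a binary tree with the highest-ranked gap as root, recursing on the gaps to its left and right. There are at most $4^r$ shapes. For each non-root gap, $\ell^*$ is the length of its parent. Fix a shape and sum over the lengths from the leaves upward. For every $\ell^*\le L$,
$$\sum_{\ell\le\ell^*}\frac{\phi(\log_2(\ell^*/\ell))}{\ell}\le C\Big(\ln J+\sum_{d=1}^J\frac1d\Big)\le C\ln J.$$
The claim follows. ∎

## V. Correctness of the Copier

The copier of Table I has density exactly $1/(21g)$. We take $g=\lfloor1/(21\gamma)\rfloor$, and let the input consist of any whole number of frames.

The $h$ positions kept after $b_i$ form the $i$th *burst*. It lies in $(b_i,b_i+w]$, and $b_{i+1}-b_i\ge4w$.

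For a stationary source, let $\mu$ be the law of the word read by one burst. Consider two bursts with independent variables $U$ whose starts differ by $d$. Write the joint law of their words as $(1+\omega_d)\,\mu\otimes\mu$. The function $\omega_d$ has mean zero in each argument. Let $\lambda$ be the largest eigenvalue of the Gram matrix of $(\omega_d)_{|d|<2w}$ in $L^2(\mu\otimes\mu)$.

Let $\psi(d)$ be the least number such that
$$|\Pr(\mathcal E\cap\mathcal F)-\Pr(\mathcal E)\Pr(\mathcal F)|\le\psi(d)\Pr(\mathcal E)\Pr(\mathcal F)$$
whenever $\mathcal E$ depends on the source up to time $0$ and $\mathcal F$ on the source from time $d$.

**Lemma 2 (Leakage of Table I).** There is an absolute $c_0>0$ such that, for sufficiently large $J$,
$$\frac\lambda wJ\ln J\le c_0\quad\Longrightarrow\quad\mathcal L\le2^{-J}+\psi(w).$$

*Proof.* Let $b_i$ and $b_j'$ be the starts in the two runs. Match bursts $i$ and $j$ if $|b_i-b'_j|<2w$. This is an increasing partial matching. The matched pairs and the unmatched bursts form groups at mutual distance at least $w$, also across frames.

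Let $P$ be the law of the two copies. Let $P^\circ$ be their law when every group is read from its own independent realization of the source. Let $Q$ make all burst words independent with law $\mu$.

Over $N$ frames, $P\le(1+\psi(w))^{2LN}P^\circ$. Since the copies are independent under $Q$,
$$I(X_A;X_B)\le D(P\|Q)\le\ln\sum\frac{P^2}Q\le4LN\psi(w)+N\ln\|f\|_2^2,\tag{4}$$
where $f=P^\circ/Q$ for a single frame. Explicitly,
$$f(y,z)=\mathbf E\prod_{(i,j)\text{ matched}}\big(1+\omega_{b_i-b'_j}(y_i,z_j)\big).$$

Expand the product. Its terms are indexed by pairs of increasing tuples $\mathbf i,\mathbf j$ of a common length $r$, and equal
$$\sum_{\mathbf d}p_{\mathbf{ij}}(\mathbf d)\prod_{m=1}^r\omega_{d_m}(y_{i_m},z_{j_m}),\qquad p_{\mathbf{ij}}(\mathbf d)=\Pr(b_{i_m}-b'_{j_m}=d_m\text{ for all }m),$$
with all $|d_m|<2w$. Different terms are orthogonal, since some word occurs in only one of them. Each has squared norm at most $\lambda^r\sum_{\mathbf d}p_{\mathbf{ij}}(\mathbf d)^2$.

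Conditioning on the second run gives $p_{\mathbf{ij}}(\mathbf d)\le w^{-r}\Phi(\mathbf i)$. Each burst has at most one partner, so $\sum_{\mathbf j,\mathbf d}p_{\mathbf{ij}}(\mathbf d)\le1$. By Proposition 1,
$$\|f\|_2^2\le\sum_{r\ge0}\Big(\frac{C\lambda J\ln J}w\Big)^r\le2.$$
Divide (4) by $7wLN$. ∎

### A. Memoryless Sources

**Proposition 2 (Upper Bound).** There are absolute $c,\epsilon_0>0$ such that, whenever $\epsilon\le\epsilon_0$, one blind copier of density at least $\gamma$ has leakage at most $e^{-c\Lambda}$ on every i.i.d. source over $\Sigma$.

*Proof.* Take $h=1$. For a source with symbol probabilities $p_a$, we have $\psi(w)=0$ and
$$\omega_d(a,b)=\alpha_d\Big(\frac{\mathbf 1[a=b]}{p_a}-1\Big).$$
Here $\alpha_d$ is the probability that the two kept positions coincide, so $\alpha_d\le1/g$ and $\sum_d\alpha_d=1$. The bracket has squared norm at most $k-1$. Thus $\lambda\le k/g$ and $\lambda/w\le C\epsilon$.

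Take $J=\lfloor c_1\Lambda\rfloor$ with $c_1$ a small absolute constant. For small $\epsilon_0$, the integer $J$ is large and $\epsilon J\ln J\le c_1$. Lemma 2 applies. ∎

### B. Sources with Memory

Correlations between successive kept symbols could reveal the speed of the clock. Longer bursts suppress this, because the clock then controls only gaps far longer than the memory of the source.

**Proposition 3 (Automata).** For every aperiodic PFSA $G$ there are $c_G,\gamma_G>0$ such that, for $\gamma\le\gamma_G$, some blind copier of density at least $\gamma$ has leakage on $G$ at most
$$\exp\Big(-\frac{c_G}{\gamma^2\ln(1/\gamma)}\Big).$$

*Proof.* Constants in this proof may depend on $G$. Geometric convergence of the state chain gives $\psi(d)\le Ce^{-cd}$. Take $h=g$, so that $w=3g^2$. It suffices to show $\lambda\le C$, since Lemma 2 then applies with $J=\lfloor c/(\gamma^2\ln(1/\gamma))\rfloor$.

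Let $p$ be the law of one symbol. Write the law of $(X_t,X_0)$ as $(1+\varpi_t)\,p\otimes p$. Then $\kappa=\sum_{t\in\mathbb Z}\|\varpi_t\|_2$ is finite.

Positions within a burst are more than $2g$ apart. For two bursts at offset $d$, link two positions if their distance is less than $g$. The linked pairs and the remaining positions form at most $2g$ groups at mutual distance at least $g$.

Reading these groups independently gives a law $(1+\tilde\omega_d)\,p^{\otimes g}\otimes p^{\otimes g}$. With $\delta=g\psi(g)$, we have pointwise
$$\mu=(1+O(\delta))\,p^{\otimes g},\qquad 1+\omega_d=(1+O(\delta))(1+\tilde\omega_d).\tag{5}$$

Positions $m$ and $m'$ of the two bursts can be linked only if $|d+3g(m-m')|<2g$. There are at most $2g$ such pairs. Expand $\tilde\omega_d$ orthogonally over nonempty increasing sets of links, as in Lemma 2. The offsets of $r$ disjoint pairs are independent, and each takes any given value with probability at most $1/g$. The corresponding term therefore has norm at most $(\kappa/g)^r$, so
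$$\|\tilde\omega_d\|_2^2\le(1+\kappa^2/g^2)^{2g}-1\le C/g.$$

If $|d-d'|\ge4g$, no link is possible at both offsets, and $\tilde\omega_d$ is orthogonal to $\tilde\omega_{d'}$. The Gram matrix of the $\tilde\omega_d$ thus has absolute row sums at most $C$. By (5), $\sqrt\lambda\le C(1+\delta\sqrt w)\le C$. ∎

## VI. Leakage of Arbitrary Copiers

In this section the source is FWN. Running a copier independently on consecutive segments preserves its density. By data processing, it cannot increase the leakage. We may therefore assume that $n$ is divisible by any prescribed integer.

### A. From Local Evidence to Information

Divide $\Sigma$ into pairs, leaving one symbol unpaired if $k$ is odd. Fix an integer $r\ge1$, a finitely supported kernel $K\ge0$ on pairs of positive integers, a length $L$ dividing $n$, and $\rho\in[1/L,1]$.

Cut the input into *segments* of length $L$. A segment is *balanced* if each of $A$ and $B$ has between $\rho L/2$ and $2\rho L$ points in it. Its *score* is
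$$W=\sum_{t_0<\dots<t_r}\ \prod_{m=1}^rK\big(|A\cap(t_{m-1},t_m]|,\ |B\cap(t_{m-1},t_m]|\big),$$
where the $t_m$ range over the positions of $A\cap B$ in the segment that carry paired symbols.

**Lemma 3 (Local Evidence).** Suppose a uniformly chosen segment is balanced and has $W\ge x>0$ with probability at least $p$. Then
$$\mathcal L\ge\frac p{2000\cdot81^rL}-\frac{80}x\Big(\frac2k\Big)^{(r+1)/2}\|K\|_2^r.$$

*Proof.* Extend the copies by independent FWN to streams $Y$ and $Z$. Each is FWN, and $I(Y;Z)\le n\mathcal L$. Let $P_0$ be the law of two independent FWN streams.

Put $\chi(a,b)=1$ if $a=b$ is paired, $\chi(a,b)=-1$ if $a$ and $b$ are partners, and $\chi(a,b)=0$ otherwise. This function has mean zero in each argument and mean square at most $2/k$.

Let $u=\lceil2\rho L\rceil\le3\rho L$ and $N=\lceil n/u\rceil\le2n/(\rho L)$. For $0\le a<N$, *window* $a$ is the index interval $(au,(a+2)u]$. Define
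$$T_{ab}=\sum\ \prod_{m=0}^r\chi(Y_{i_m},Z_{j_m})\prod_{m=1}^rK(i_m-i_{m-1},j_m-j_{m-1}),$$
summing over $i_0<\dots<i_r$ in window $a$ and $j_0<\dots<j_r$ in window $b$. Say that $(a,b)$ *fires* if $|T_{ab}|\ge x/2$. Let $M$ be the greatest length of a sequence of firing pairs in which both coordinates increase by at least $2$ at each step.

*Under $P_0$.* The terms of $T_{ab}$ are orthogonal. By Chebyshev's inequality, a pair fires with probability at most
$$p_0=\frac{16u^2}{x^2}\Big(\frac2k\Big)^{r+1}\|K\|_2^{2r}.$$
Disjoint windows are independent, so
$$\mathbf E_0e^M\le\sum_m\binom Nm^2(ep_0)^m\le\exp\big(2N\sqrt{ep_0}\big).$$
The Donsker–Varadhan inequality $D(P\|P_0)\ge\mathbf E_PM-\ln\mathbf E_0e^M$ now gives
$$n\mathcal L\ge\mathbf EM-2N\sqrt{ep_0}.\tag{6}$$

*Under the true law.* Condition on $A$, on $B$, and on the pair (or unpaired status) of every source and padding symbol. What remains is a family of independent uniform signs. Each $T_{ab}$ is a polynomial in these signs, with nonnegative coefficients and degree at most $2r+2$.

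The symbols kept from a balanced segment lie in one window of each copy: take $a=\lfloor(i-1)/u\rfloor$, where $i$ is their first index in $Y$, and choose $b$ likewise. The conditional mean of this $T_{ab}$ is at least $W$, since the terms counted by $W$ are constant and every other term has nonnegative mean.

Bonami's lemma [13, Section 9.1] states that $\mathbf ET^4\le9^d(\mathbf ET^2)^2$ for a polynomial of degree $d$ in independent uniform signs. If $W\ge x$, the Paley–Zygmund inequality applied to $T_{ab}^2$ therefore shows that the pair fires with conditional probability at least $\frac9{16}9^{-2r-2}=81^{-r}/144$.

List the balanced segments whose pairs fire, and keep every twelfth, starting with the first. Between consecutive kept segments, the first index in each copy advances by at least $6\rho L\ge2u$. Hence
$$\mathbf EM\ge\frac nL\cdot\frac p{1728\cdot81^r}.$$
Substitute this in (6). ∎

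### B. Every Copier Has Flat Segments

Let $J$ be large, with $\gamma\ge J^{-2}$ and $2^{2J}\mid n$. Put
$$r=\lceil J^{0.5}\rceil,\qquad s_-=\lceil J^{0.7}\rceil,\qquad s_+=\lfloor J^{0.8}\rfloor,\qquad H=\sum_{s=s_-}^{s_+}\frac1s\ge c\ln J.$$
Asymptotic notation refers to $J\to\infty$, uniformly in $k$, $\gamma$ and the copier. When the segment length $L$ is a power of two, the dyadic blocks of *depth* $s$ in a segment are those of length $\ell_s=L2^{-s}$.

**Lemma 4 (Flatness).** For every blind copier of density at least $\gamma$, there are $L=2^j$ with $J<j\le2J$, $\sigma\in[1/J,J^{-0.9}]$ and $\rho\in[\gamma/2,1]$ such that:

1. $\rho^2/\sigma\ge\gamma^2J/4$.
2. With probability at least $e^{-o(r)}$, a uniformly chosen segment is *flat* for $A$, meaning that
$$\sum_{D\text{ of depth }s}\big||A\cap D|-\rho\ell_s\big|\le50\sigma s\rho L\qquad(s_-\le s\le2s_+).$$

*Proof.* Let $q=J^{0.4}$. Let $m_j$ be the density of $A$ in a uniformly chosen dyadic block of length $2^j$. Put
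$$\rho_j=(\mathbf Em_j^q)^{1/q}\in[\gamma,1],\qquad \eta_j=(\gamma/\rho_j)^{1/20}\in[J^{-0.1},1].$$
Choose $j\in\{0,\dots,2J\}$ minimizing $\eta_j-j/J$. This quantity is at most $-1$ at $2J$ and exceeds $-1$ for $j\le J$, so $j>J$.

Set $\sigma=1/(J\eta_j)$. Minimality gives $\eta_{j-s}\ge\eta_j(1-\sigma s)$. For $s\le2s_+$ we have $\sigma s\le2J^{-0.1}$, and hence
$$\rho_{j-s}\le\rho_je^{21\sigma s}.$$

Reweight the joint law of $A$ and the segment by $(m_j/\rho_j)^q$. For a block $D$ of depth $s$, let $f(D)$ be its density divided by $m_j$. Let $R_s$ be the average of $f^q$ over these blocks. Under the new law, $R_s$ has mean $(\rho_{j-s}/\rho_j)^q\le e^{21q\sigma s}$.

By Markov's inequality, the event $R_s>e^{22q\sigma s}$ has new probability at most $e^{-J^{0.1}}$ for each $s_-\le s\le2s_+$. The event $m_j<\rho_j/2$ has new probability at most $2^{-q}$. So all these events are avoided with new probability at least $1/2$, and with original probability at least $\gamma^q/2$.

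Suppose they are avoided, and put $b=e^{22\sigma s}$. Since $(y-1)_+\le y^q/q$ for $y\ge0$,
$$(f-1)_+\le b-1+\frac bq\Big(\frac fb\Big)^q.$$
The average of $f$ is $1$, so the average of $|f-1|$ is at most $2(b-1+b/q)\le48\sigma s$.

Cover $[\rho_j/2,1]$ by $O(J\ln J)$ intervals $(\rho/(1+1/J),\rho]$ with $\rho_j/2\le\rho\le1$. For one of them, the preceding bounds hold and $m_j$ lies in the interval with probability at least $c\gamma^q/(J\ln J)=e^{-o(r)}$. On this event $0\le\rho-m_j\le\rho\sigma$, which gives claim 2. Claim 1 follows from $\rho^2/\sigma\ge\rho_j^2J\eta_j/4\ge\gamma^2J/4$. ∎

### C. Flat Segments Contain Many Chains

A block $D$ of depth $s\in[s_-,s_+]$ is *straight* for $A$ if every interval $F\subseteq D$ satisfies
$$\big||A\cap F|-\rho|F|\big|\le201\sigma s\rho\ell_s.\tag{7}$$

The *fork* of two distinct positions is the smallest dyadic block containing both. For a set $S=\{t_0<\dots<t_r\}$ in a segment, let $s_m$ be the depth of the fork of $t_{m-1}$ and $t_m$. Define
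$$\pi(S)=\prod_{m=1}^r\frac1{s_m\ell_{s_m}}$$
if all $s_m$ lie in $[s_-,s_+]$, and $\pi(S)=0$ otherwise. Summing over the points in turn shows that the total weight in a segment is at most $LH^r$.

Call $S$ *good* for $A$ if the segment is flat, $S\subseteq A$, and all $r$ forks are straight.

**Lemma 5 (Chains).** In a flat segment, the good sets have total weight at least $\frac{\rho L}{32}\big(\frac{\rho H}{512}\big)^r$.

*Proof.* Apply flatness at depth $2s$. In at least half of the blocks of depth $s$, the errors of their sub-blocks of depth $2s$ sum to at most $200\sigma s\rho\ell_s$. The partial sub-blocks at the ends of an interval add at most $2\ell_s2^{-s}\le\sigma s\rho\ell_s$. So at least half of the blocks of depth $s$ are straight. By (7), each half of a straight block contains between $\rho\ell_s/4$ and $\rho\ell_s$ points of $A$.

Form a graph on the at most $2\rho L$ points of $A$ in the segment. Join two points with weight $1/(s\ell_s)$ when their fork is straight and has depth $s$. The total edge weight is at least $\rho^2LH/32$. Depth $s$ contributes at most $\rho/s$ to any weighted degree, so all degrees are at most $\rho H$.

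Repeatedly delete vertices of degree below $\rho H/128$. This removes weight at most $\rho^2LH/64$, so at least $\rho L/32$ vertices remain. Forbidding $r$ depths lowers a degree by at most $r\rho/s_-\le\rho H/256$. Weighting a walk by the product of its edge weights, the walks with $r$ edges of distinct depths thus have total weight at least
$$\frac{\rho L}{32}\Big(\frac{\rho H}{256}\Big)^r.$$

Remove the shallowest edge of such a walk. The two remaining pieces lie in opposite halves of that edge's fork. By induction, the vertices of the walk are distinct, and the forks of its edges are exactly the forks of consecutive elements of its sorted vertex set $S$. So $S$ is good, and $\pi(S)$ equals the weight of the walk.

The set $S$ determines the two pieces up to their order. By the same induction, at most $2^r$ walks give the same set. ∎

### D. The Lower Bound

**Proposition 4 (Lower Bound).** For every $k\ge2$, $0<\gamma\le1/k$ and $n\ge1$, every blind copier of length $n$ and density at least $\gamma$ has leakage at least $e^{-C\Lambda}$ on FWN.

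*Proof.* Take $J=\lceil C_1\Lambda\rceil$, with $C_1$ a large absolute constant. Since $\epsilon\le\gamma$ and $\Lambda\ge\epsilon^{-1/2}$,
$$J\ge C_1,\qquad \gamma\ge J^{-2},\qquad \epsilon J\ln J\ge C_1/2.$$
Choose $L,\sigma,\rho$ by Lemma 4.

*(1) Chains common to both runs.* In a uniformly chosen segment, let $W'$ be the total weight of the sets that are good for both $A$ and $B$ and carry only paired symbols.

The runs are independent and identically distributed. So a fixed set is good for both with probability equal to the square of its probability of being good for $A$. Its symbols are all paired with probability at least $(2/3)^{r+1}$, independently of the runs. The Cauchy–Schwarz inequality over segments and sets, together with Lemmas 4 and 5, gives
$$\mathbf EW'\ge\Big(\frac23\Big)^{r+1}\frac{\big(e^{-o(r)}\frac{\rho L}{32}(\rho H/512)^r\big)^2}{LH^r}\ge W_0,\qquad W_0=L(2^{-20}\rho^2H)^r.$$

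Since $W'\le LH^r$,
$$\int_{W_0/2}^{LH^r}\Pr(W'\ge x)\,dx\ge W_0/2.$$
Also $\ln(2LH^r/W_0)=O(r\ln J)<J/2$. Hence some $x\in[W_0/2,LH^r]$ satisfies
$$\Pr(W'\ge x)\ge\frac{W_0}{Jx}.\tag{8}$$

*(2) The kernel.* Define
$$\mathcal B_s=\{(a,b):1\le a,b\le2\rho\ell_s,\ |a-b|\le402\sigma s\rho\ell_s\},\qquad K=\sum_{s=s_-}^{s_+}\frac{\mathbf 1_{\mathcal B_s}}{s\ell_s}.$$
By (7), the score for this kernel satisfies $W\ge W'$. If $W'>0$, the segment is flat for both runs and therefore balanced.

Since $\sigma s\rho\ell_s\ge1$, we have $|\mathcal B_s|\le C\sigma s\rho^2\ell_s^2$. Thus
$$\|K\|_2^2\le2\sum_{s\le s'}\frac{|\mathcal B_{s'}|}{s\ell_s\,s'\ell_{s'}}\le C\sigma\rho^2\sum_{s\le s'}\frac{2^{s-s'}}s\le C\sigma\rho^2H.$$

*(3) Conclusion.* Lemma 3 and (8) give
$$\mathcal L\ge\frac1x\left[\frac{(c\rho^2H)^r}{2000J}-80\Big(\frac{C\sigma\rho^2H}k\Big)^{r/2}\right].$$
By claim 1 of Lemma 4,
$$\frac{(c\rho^2H)^2}{C\sigma\rho^2H/k}\ge c'k\gamma^2J\ln J\ge4$$
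once $C_1$ is large. As $2^r/J\to\infty$, the second term in the bracket is then at most half the first. Using $x\le LH^r$ and $L\le2^{2J}$,
$$\mathcal L\ge\frac{(c\rho^2)^r}{4000JL}\ge2^{-2J}e^{-O(r\ln J)}\ge2^{-3J}.\qquad∎$$

Propositions 2 and 4 together prove (1).

## VII. Comparison Against Independent Erasure

Lemma 3 also shows that the original procedure is far from optimal. We have not tried to optimize the power below.

**Proposition 5 (Independent Erasure).** The copier that keeps each position independently with probability $\gamma\le1/k$ has leakage at least $ck^4\gamma^{13}$ on FWN.

*Proof.* Take $r=1$, $\rho=\gamma$, $L=\lceil C_1k^{-4}\gamma^{-13}\rceil$ and $\ell=\gamma L$. Let $K$ be the indicator of $1\le a,b\le2\ell$ and $|a-b|\le20\sqrt\ell$, so that $\|K\|_2\le C\ell^{3/4}$.

For large $C_1$, Chebyshev's and Kolmogorov's inequalities show that the following hold together with probability at least $1/2$:

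- the segment is balanced;
- it has at least $\gamma\ell/2$ common positions carrying paired symbols;
- the running counts of $A$ and $B$ within it never differ by more than $10\sqrt\ell$.

On this event $W\ge x=(\gamma\ell)^2/16$. Lemma 3 gives
$$\mathcal L\ge\frac1L\Big(c-\frac C{k\gamma^3\ell^{1/4}}\Big)\ge\frac c{2L}.\qquad∎$$

**Corollary (The Density of Data Smashing).** On FWN, the copier of [1] has leakage at least $ck^{-9}$. The infimum over all blind copiers of density at least $1/k$ is positive for every $k\ge2$, and equals $\exp(-\Theta(k/\ln k))$ as $k\to\infty$.

*Proof.* Put $\gamma=1/k$ in Propositions 2, 4 and 5, so that $\epsilon=1/k$ and $\Lambda=k/\ln k$. ∎

## VIII. Conclusion

Two uncoordinated runs of a blind copier of positive density never yield independent copies of white noise: they share information at a positive rate. We determined the least such rate up to a constant in its exponent, for $\gamma\le1/k$ and small $k\gamma^2$, and attained it with a clock driven by a walk on the sphere. The sharp constant, a matching lower bound for each source with memory, and the least joint leakage of the $k-1$ copies used in stream inversion remain open.
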